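\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the corrected tilt stability criterion\\
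for Ky-Fan $\kappa$-norm composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a local minimizer of a smooth, locally convex function plus the
Ky-Fan $\kappa$-norm is tilt-stable. Liu, Pan and Song stated that this happens
exactly when the kernel of the Hessian meets a certain cone only at the origin.
A $2\times2$ example shows that their condition is not sufficient. Under the
same hypotheses, we prove the correct criterion, in which the cone is replaced
by an explicit subspace. For convex problems it agrees with a criterion of Cui,
Hoheisel, Nghia and Sun. Our proof uses no second-order variational analysis and
no cone reducibility. A matrix satisfies four linear equations whose
coefficients are locally Lipschitz in its subgradient, and we subtract these
equations at two nearby points. We then deduce the necessity part of the
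statement of Liu, Pan and Song, and determine exactly when its sufficiency part
is valid.
\end{abstract}

\section{Introduction}

Fix integers $1\le\kappa\le n\le m$. The Ky-Fan $\kappa$-norm of a matrix
$X\in\R^{n\times m}$ with singular values $\sigma_1(X)\ge\cdots\ge\sigma_n(X)$
is $\Psi_\kappa(X):=\sigma_1(X)+\cdots+\sigma_\kappa(X)$. Given $\nu>0$ and a
twice continuously differentiable $\vartheta:\R^{n\times m}\to\R$, consider
\begin{equation}\label{prob}
 \min_{X\in\R^{n\times m}}\ \Theta(X):=\nu\vartheta(X)+\Psi_\kappa(X).
\end{equation}
The choices $\kappa=1$ and $\kappa=n$ give spectral norm and nuclear norm
regularization. We ask when a local minimizer $\Xb$, near which $\vartheta$ is
convex, stays unique and moves in a Lipschitz way under small linear
perturbations of $\Theta$. Write $\Gb:=-\nu\nabla\vartheta(\Xb)$.

\subsection{Related work}

This property is the tilt stability of Poliquin and Rockafellar \cite{PR98}.
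Nghia \cite{Nghia} characterized it for convex problems with the nuclear norm.
For general $\kappa$, Liu, Pan and Song \cite[Theorem 4.1]{LPS} stated that
$\Xb$ is tilt-stable if and only if
\begin{equation}\label{LPScond}
 \Ker\nabla^2\vartheta(\Xb)\cap\Upsilon=\{0\},
\end{equation}
where the cone $\Upsilon$ is recalled in Section \ref{sec4}. They compute the
second subderivative of $\Psi_\kappa$ and follow it along sequences, with a case
analysis of how the singular values split.

Cui, Hoheisel, Nghia and Sun \cite[Theorem 4.4]{CHNS} treated convex problems in
which the conjugate of the regularizer is $\mathcal C^2$-cone reducible. The
conjugate $\Psi_\kappa^*$ has this property by a result of Cui, Ding and Zhao
\cite{CDZ}. For convex $\vartheta$, the two results together show that tilt
stability is equivalent to
\begin{equation}\label{CHNScond}
 \Ker\nabla^2\vartheta(\Xb)\cap{\rm par}\,\partial\Psi_\kappa^*(\Gb)=\{0\},
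\end{equation}
where ${\rm par}$ denotes the parallel subspace. This is the closest earlier
result to ours. Its proof passes to a dual problem and relies on the
coderivative characterization of strong regularity in
\cite[Theorem 5.6]{MNR}. Smulansky, Hoheisel and Nghia \cite[Section 4]{SHN}
recently related \eqref{CHNScond} to the kernel of the generalized Hessian,
again assuming cone reducibility for sufficiency. Second-order criteria for
problems without local convexity, which we do not consider, are given in
\cite{DSW,MTW}.

\subsection{Main contribution}

Theorem 4.1 of \cite{LPS} cannot be proved as printed: in Example \ref{ex},
condition \eqref{LPScond} holds although arbitrarily small tilts produce a
segment of minimizers. Our Theorem \ref{main} is the corrected equivalence. It
has exactly the hypotheses of \cite{LPS} and covers every $\kappa$, with
$\Upsilon$ replaced by an explicit subspace $\cL(\Gb)\supset\Upsilon$. Corollary
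\ref{printed} then shows that \eqref{LPScond} is always necessary, and
identifies the pairs $(\Xb,\Gb)$ at which it is sufficient.

The subspace $\cL(\Gb)$ is the one in \eqref{CHNScond}, so our contribution is
the proof and not the criterion. Whenever $\Gamma\in\partial\Psi_\kappa(X)$, the
pair $(X,\sigma_\kappa(X))$ solves a linear system whose coefficients are
locally Lipschitz in $\Gamma$, even where ranks or multiplicities change. Hence
we never compare singular vectors at different points, and we need no second
subderivatives, coderivatives, cone reductions or strong regularity. Apart from
textbook facts, we quote only the classical description of subgradients at the
start of Section \ref{sec21}.

Several ingredients have precedents. Linearizing matrix complementarity written
as bilinear equations is familiar from semidefinite programming \cite{AHO}.
Subtracting two stationarity equations is the classical way to obtain Lipschitz
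multipliers under linear independence; see, e.g., \cite{Hager}. Our
two-sequence argument is a direct form of the strict graphical derivative test
in \cite[Chapter 9]{RW}. For necessity we move $\Xb$ while keeping $\Gb$ fixed,
as is also done in \cite{LPS}.

\subsection{Notation}

We use the trace inner product. The Frobenius, spectral and nuclear norms are
$\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$, and $\dist$ is the Frobenius
distance. The symmetric $p\times p$ matrices form $\mathbb S^p$. The symbol
$\Diag$ denotes a diagonal or block diagonal matrix; blocks may be empty, and
the last may be rectangular. Let $\mathbb O^{n,m}(X)$ be the set of pairs
$(U,V)$ of orthogonal matrices with $X=U[\Diag(\sigma(X))\ \ 0]V^\top$. Finally,
$|X|:=(XX^\top)^{1/2}$, and $a_+:=\max\{a,0\}$ for $a\in\R$.

\section{Preliminaries}

The three lemmas of this section are known. We include their proofs for
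completeness.

\subsection{Two facts from matrix analysis}\label{sec21}

The unit ball of the norm dual to $\Psi_\kappa$ is
$\mathbb B_\kappa:=\{\Gamma\mid\|\Gamma\|\le1,\ \|\Gamma\|_*\le\kappa\}$; see
\cite[Section IV.2]{Bhatia}. Thus $\Gamma\in\partial\Psi_\kappa(X)$ if and only
if $\Gamma\in\mathbb B_\kappa$ and $X$ belongs to the convex cone
\[
 \cF(\Gamma):=\{X\mid\Psi_\kappa(X)=\langle\Gamma,X\rangle\}
 =\{X\mid\Psi_\kappa(X)\le\langle\Gamma,X\rangle\}.
\]
In that case $\mathbb O^{n,m}(X)\cap\mathbb O^{n,m}(\Gamma)\ne\emptyset$, as for
every unitarily invariant norm \cite[Corollary 2.5]{Lewis}.

\begin{lemma}\label{subdiff}
Let $\Gamma\in\partial\Psi_\kappa(X)$, $x_i:=\sigma_i(X)$ and
$s_i:=\sigma_i(\Gamma)$. Then
\[
 x_i>x_\kappa\Rightarrow s_i=1,\qquad x_i<x_\kappa\Rightarrow s_i=0,\qquad
 x_\kappa>0\Rightarrow\|\Gamma\|_*=\kappa.
\]
\end{lemma}
\begin{proof}
We have $\Psi_\kappa(X)=\kappa x_\kappa+\sum_i(x_i-x_\kappa)_+$ and, by a common
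singular value decomposition, $\langle\Gamma,X\rangle=\sum_is_ix_i$. Subtraction
gives
\[
 0=\sum_i(1-s_i)(x_i-x_\kappa)_++\sum_is_i(x_\kappa-x_i)_+
   +x_\kappa(\kappa-\|\Gamma\|_*).
\]
Every term is nonnegative, so every term is zero.
\end{proof}

\begin{lemma}[Araki and Yamagami \cite{AY}]\label{abs}
For all $\Gamma,\Gamma'\in\R^{n\times m}$,
$\big\||\Gamma|-|\Gamma'|\big\|_F\le\sqrt2\,\|\Gamma-\Gamma'\|_F$.
\end{lemma}
\begin{proof}
Let $P,Q$ be symmetric, with eigenvalues $\lambda_i,\mu_j$ and orthonormal
eigenvectors $u_i,v_j$. Then
\[
 \big\||P|-|Q|\big\|_F^2=\sum_{i,j}(|\lambda_i|-|\mu_j|)^2(u_i^\top v_j)^2
 \le\sum_{i,j}(\lambda_i-\mu_j)^2(u_i^\top v_j)^2=\|P-Q\|_F^2.
\]
Take $P=\left(\begin{smallmatrix}0&\Gamma\\ \Gamma^\top&0\end{smallmatrix}\right)$
and form $Q$ from $\Gamma'$ in the same way. The upper left block of $|P|-|Q|$
is $|\Gamma|-|\Gamma'|$.
\end{proof}

\subsection{Tilt stability under local convexity}

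\begin{definition}[\cite{PR98}]
The point $\Xb$ is a tilt-stable solution of \eqref{prob} if, for some
$\delta>0$, the mapping
\[
 M_\delta(Y):=\mathop{\arg\min}_{\|X-\Xb\|_F\le\delta}
 \{\Theta(X)-\langle Y,X\rangle\}
\]
satisfies $M_\delta(0)=\{\Xb\}$ and is single-valued and Lipschitz near $Y=0$.
\end{definition}

Write $\partial\Theta(X)=\nu\nabla\vartheta(X)+\partial\Psi_\kappa(X)$. This set
contains $0$ at every local minimizer $X$.

\begin{lemma}\label{tilt}
Let $\Xb$ be a local minimizer of $\Theta$, and let $\vartheta$ be convex near
$\Xb$. Then $\Xb$ is tilt-stable if and only if there is $\ell>0$ such that
\begin{equation}\label{lip}
 \|X-X'\|_F\le\ell\,\|Y-Y'\|_F\quad
 \text{for all }(X,Y),(X',Y')\in\gph\partial\Theta\text{ near }(\Xb,0).
\end{equation}
\end{lemma}
\begin{proof}
Either property gives $M_\delta(0)=\{\Xb\}$ for some $\delta>0$. For tilt
stability this is part of the definition. If \eqref{lip} holds and $\delta$ is
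small, each $X\in M_\delta(0)$ is itself a local minimizer of $\Theta$, so
$X=\Xb$ by \eqref{lip} with $Y=Y'=0$.

Fix such a $\delta$, and an open ball $\cN$ about $\Xb$ of radius less than
$\delta$ on which $\vartheta$ is convex. By compactness, the sets $M_\delta(Y)$
are nonempty and shrink to $\Xb$ as $Y\to0$. So for small $Y$, $M_\delta(Y)$ is
the set of minimizers of the convex function $\Theta-\langle Y,\cdot\rangle$ on
$\cN$, that is,
\[
 M_\delta(Y)=\{X\in\cN\mid Y\in\partial\Theta(X)\}.
\]
Hence \eqref{lip} says exactly that $M_\delta$ is single-valued and Lipschitz
near $0$.
\end{proof}

\section{Linear equations for the subdifferential of
\texorpdfstring{$\Psi_\kappa$}{the Ky-Fan norm}}

Let $\Gamma\in\mathbb B_\kappa$ have $p$ singular values equal to $1$ and $q$
singular values in $(0,1)$, and pick $(U,V)\in\mathbb O^{n,m}(\Gamma)$. Define
$\cL(\Gamma)$ as the subspace of all matrices
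\begin{equation}\label{Ldef}
 \begin{gathered}
 U\Diag(Z,\tau I_q,W)V^\top\quad\text{with}\quad
 Z\in\mathbb S^p,\ \ \tau\in\R,\ \ W\in\R^{(n-p-q)\times(m-p-q)},\\
 \text{where $\tau=0$ and $W=0$ if }\|\Gamma\|_*<\kappa.
 \end{gathered}
\end{equation}
For any $\Gamma\in\R^{n\times m}$, define a linear mapping $\cA_\Gamma$ on
$\R^{n\times m}\times\R$ with four matrix components:
\[
 \cA_\Gamma(G,\tau):=\begin{pmatrix}
  G\Gamma^\top-\Gamma G^\top\\[2pt]
  \Gamma^\top G-G^\top\Gamma\\[2pt]
  (I_n-\Gamma\Gamma^\top)(G\Gamma^\top-\tau|\Gamma|)\\[2pt]
  (\kappa-\|\Gamma\|_*)(I_n-\Gamma\Gamma^\top)G
 \end{pmatrix}.
\]
Its coefficients are polynomials in $\|\Gamma\|_*$ and the entries of $\Gamma$
and $|\Gamma|$. By Lemma \ref{abs}, \emph{the mapping $\Gamma\mapsto\cA_\Gamma$
is locally Lipschitz}.

\begin{proposition}\label{key}
Let $\Gamma\in\mathbb B_\kappa$.
\begin{itemize}
\item[(i)] If $\Gamma\in\partial\Psi_\kappa(X)$, then
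 $\cA_\Gamma(X,\sigma_\kappa(X))=0$.
\item[(ii)] If $\cA_\Gamma(G,\tau)=0$ for some $\tau\in\R$, then
 $G\in\cL(\Gamma)$.
\item[(iii)] $\cL(\Gamma)=\cF(\Gamma)-\cF(\Gamma)$. In particular, $\cL(\Gamma)$
 does not depend on $(U,V)$.
\end{itemize}
\end{proposition}
\begin{proof}
Replacing $(\Gamma,G)$ by $(U^\top\Gamma V,U^\top GV)$ multiplies each component
of $\cA_\Gamma(G,\tau)$ on both sides by orthogonal matrices, and preserves
$\Psi_\kappa(G)$ and $\langle\Gamma,G\rangle$. So we may assume that
$\Gamma=[\Diag(s)\ \ 0]$ with $s=\sigma(\Gamma)$, and that $U,V$ are identity
matrices.

\medskip\noindent
(i) Using a common decomposition, we may also assume that $X=[\Diag(x)\ \ 0]$
with $x=\sigma(X)$. The first two components vanish. The last two are diagonal,
with entries
\[
 (1-s_i^2)\,s_i\,(x_i-x_\kappa)\qquad\text{and}\qquad
 (\kappa-\|\Gamma\|_*)(1-s_i^2)\,x_i.
\]
Both are zero by Lemma \ref{subdiff}. For the second, note that
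$\|\Gamma\|_*<\kappa$ forces $x_\kappa=0$, and then $x_i>0$ forces $s_i=1$.

\medskip\noindent
(ii) The first two components give $s_iG_{ij}=0$ for $i\le n<j$, and
\[
 s_jG_{ij}=s_iG_{ji},\qquad s_iG_{ij}=s_jG_{ji}\qquad\text{for }i,j\le n.
\]
If $s_i+s_j>0$, adding these equations yields $G_{ij}=G_{ji}$, and then
$(s_i-s_j)G_{ij}=0$. Therefore $G=\Diag(Z,T,W)$ with $Z\in\mathbb S^p$ and
$T\in\mathbb S^q$. The third component reads
\[
 (1-s_i^2)\,s_j\,\big(G_{ij}-\tau(I_n)_{ij}\big)=0\qquad\text{for }i,j\le n,
\]
so $T=\tau I_q$. If $\|\Gamma\|_*<\kappa$, the fourth component shows that the
last $n-p$ rows of $G$ vanish. Thus $G\in\cL(\Gamma)$.

\medskip\noindent
(iii) Parts (i) and (ii) give $\cF(\Gamma)-\cF(\Gamma)\subset\cL(\Gamma)$. For
the converse, first let $G$ be a matrix \eqref{Ldef} whose parameters satisfy
\begin{equation}\label{order}
 \tau\ge0,\qquad Z\succeq\tau I_p,\qquad\|W\|\le\tau.
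\end{equation}
Its $p$ largest singular values are the eigenvalues of $Z$, and the others are
at most $\tau$. Since $p\le\kappa$ and $\tau\kappa=\tau\|\Gamma\|_*$,
\[
 \Psi_\kappa(G)\le\tr Z+\tau(\kappa-p)=\tr Z+\tau(\|\Gamma\|_*-p)
 =\langle\Gamma,G\rangle,
\]
so $G\in\cF(\Gamma)$. Now put $\tau_0=1$ if $\|\Gamma\|_*=\kappa$ and $\tau_0=0$
otherwise. Any triple $(Z,\tau,W)$ in \eqref{Ldef} is the difference of the
triples $(Z+2\rho I_p,\,\tau+\rho\tau_0,\,W)$ and $(2\rho I_p,\,\rho\tau_0,\,0)$.
Both are allowed in \eqref{Ldef}, and both satisfy \eqref{order} for large
$\rho$.
\end{proof}

Since $\cF(\Gamma)=\partial\Psi_\kappa^*(\Gamma)$, part (iii) identifies
$\cL(\Gb)$ with the parallel subspace in \eqref{CHNScond}.

\section{Characterization of tilt stability}\label{sec4}

\begin{theorem}\label{main}
Let $\Xb$ be a local minimizer of \eqref{prob} such that $\nabla^2\vartheta$ is
positive semidefinite on a neighborhood of $\Xb$, and put
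$\Gb=-\nu\nabla\vartheta(\Xb)$. Then $\Xb$ is tilt-stable if and only if
\begin{equation}\label{cond}
 \Ker\nabla^2\vartheta(\Xb)\cap\cL(\Gb)=\{0\}.
\end{equation}
\end{theorem}
\begin{proof}
Put $\cH:=\nu\nabla^2\vartheta(\Xb)$, and note that
$\Gb\in\partial\Psi_\kappa(\Xb)$. By Lemma \ref{tilt}, we must show that
\eqref{lip} and \eqref{cond} are equivalent.

\medskip\noindent
{\bf Necessity.} Assume \eqref{lip}, and let $G\in\Ker\cH\cap\cL(\Gb)$. By
Proposition \ref{key} (iii), $G=P-P'$ with $P,P'\in\cF(\Gb)$. For $t>0$, the
point $X_t:=\Xb+tP$ lies in the convex cone $\cF(\Gb)$. Hence
$\partial\Theta(X_t)$ contains
\[
 Y_t:=\nu\nabla\vartheta(X_t)+\Gb=t\,\cH P+o(t).
\]
Define $X_t'$ and $Y_t'$ from $P'$ in the same way. Since $\cH P=\cH P'$,
inequality \eqref{lip} gives $t\|G\|_F\le\ell\|Y_t-Y_t'\|_F=o(t)$ as
$t\downarrow0$. Thus $G=0$.

\medskip\noindent
{\bf Sufficiency.} Suppose that \eqref{lip} fails for every $\ell$. Then there
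are sequences $(X_k,Y_k)$ and $(X_k',Y_k')$ in $\gph\partial\Theta$, both
tending to $(\Xb,0)$, with
\[
 t_k:=\|X_k-X_k'\|_F>k\,\|Y_k-Y_k'\|_F.
\]
The function $\sigma_\kappa$ is Lipschitz, so along a subsequence
\[
 G_k:=\frac{X_k-X_k'}{t_k}\to G\ne0,\qquad
 \tau_k:=\frac{\sigma_\kappa(X_k)-\sigma_\kappa(X_k')}{t_k}\to\tau\in\R.
\]
Put $\Gamma_k:=Y_k-\nu\nabla\vartheta(X_k)\in\partial\Psi_\kappa(X_k)$, and
define $\Gamma_k'\in\partial\Psi_\kappa(X_k')$ likewise. Both sequences tend to
$\Gb$. Since $\nabla\vartheta$ is continuously differentiable,
\[
 (\Gamma_k-\Gamma_k')/t_k\to-\cH G.
\]
Monotonicity of $\partial\Psi_\kappa$ gives
$\langle\Gamma_k-\Gamma_k',G_k\rangle\ge0$, so $\langle\cH G,G\rangle\le0$. As
$\cH$ is positive semidefinite, it follows that
\begin{equation}\label{small}
 \cH G=0\qquad\text{and}\qquad\|\Gamma_k-\Gamma_k'\|_F=o(t_k).
\end{equation}
Now subtract the equations of Proposition \ref{key} (i) at $(X_k,\Gamma_k)$ and
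at $(X_k',\Gamma_k')$, and divide by $t_k$:
\[
 \cA_{\Gamma_k}(G_k,\tau_k)
 =\frac{\cA_{\Gamma_k'}-\cA_{\Gamma_k}}{t_k}\,\big(X_k',\sigma_\kappa(X_k')\big).
\]
The right side tends to $0$, by \eqref{small} and the local Lipschitz continuity
of $\Gamma\mapsto\cA_\Gamma$. Hence $\cA_{\Gb}(G,\tau)=0$, and $G\in\cL(\Gb)$ by
Proposition \ref{key} (ii). Since $G\ne0$ and $\cH G=0$, condition \eqref{cond}
fails.
\end{proof}

The subspace is particularly simple for the nuclear norm, where we recover the
criterion of \cite{Nghia}, and for the spectral norm.

\begin{corollary}
In Theorem \ref{main}, pick $(U,V)\in\mathbb O^{n,m}(\Gb)$.
\begin{itemize}
\item[(i)] If $\kappa=n$, then
 $\cL(\Gb)=\{U\Diag(Z,0)V^\top\mid Z\in\mathbb S^p\}$.
\item[(ii)] If $\kappa=1$ and $\|\Gb\|_*<1$, then $\cL(\Gb)=\{0\}$. If
 $\kappa=1=\|\Gb\|_*$ and $\Gb$ has rank $r$, then
 $\cL(\Gb)=\{U\Diag(\tau I_r,W)V^\top\mid\tau\in\R,\ W\in\R^{(n-r)\times(m-r)}\}$.
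\end{itemize}
\end{corollary}
\begin{proof}
Use \eqref{Ldef}. In (i), either $\|\Gb\|_*<n$ or $p=n$. In (ii), either $p=0$,
or $p=1$ and $q=0$.
\end{proof}

We now return to the statement in \cite{LPS}. Let $\alpha,\beta,\gamma$ consist
of the indices $i$ for which $\sigma_i(\Xb)$ is greater than, equal to, and less
than $\sigma_\kappa(\Xb)$. Split $\beta$ into $\beta_1,\beta_+,\beta_0$
according to whether $\sigma_i(\Gb)$ is $1$, lies in $(0,1)$, or is $0$. By
Lemma \ref{subdiff}, $p=|\alpha|+|\beta_1|$ and $q=|\beta_+|$. In our notation,
the cone $\Upsilon$ of \cite[Theorem 4.1]{LPS} consists of the matrices
\eqref{Ldef}, for $\Gamma=\Gb$ and some
$(U,V)\in\mathbb O^{n,m}(\Xb)\cap\mathbb O^{n,m}(\Gb)$, that obey the following
restrictions. Here $C$ is the trailing $|\beta_1|\times|\beta_1|$ block of $Z$,
and an inequality involving an empty block is omitted.

\medskip\noindent
{\bf Case 1: $\sigma_\kappa(\Xb)>0$.} It is required that
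$W=\left(\begin{smallmatrix}D&*\\0&*\end{smallmatrix}\right)$ with
$D\in\R^{|\beta_0|\times|\beta_0|}$, and that
$\frac12\lambda_{\max}(D+D^\top)\le\tau\le\lambda_{\min}(C)$.

\smallskip\noindent
{\bf Case 2: $\sigma_\kappa(\Xb)=0$ and $\|\Gb\|_*<\kappa$.} There is no
restriction.

\smallskip\noindent
{\bf Case 3: $\sigma_\kappa(\Xb)=0$ and $\|\Gb\|_*=\kappa$.} It is required that
$\|W\|\le\tau\le\lambda_{\min}(C)$.

\begin{corollary}\label{printed}
Fix $(\Xb,\Gb)\in\gph\partial\Psi_\kappa$, and consider the functions
$\vartheta$ that satisfy the hypotheses of Theorem \ref{main} with this pair.
\begin{itemize}
\item[(i)] For every such $\vartheta$, tilt stability of $\Xb$ implies
 \eqref{LPScond}.
\item[(ii)] The converse holds for every such $\vartheta$ if and only if
 $\Upsilon\cup(-\Upsilon)=\cL(\Gb)$.
\item[(iii)] This equality holds in Case 2, when $\beta=\beta_1$, and when
 $\beta=\beta_+$. In particular, it always holds for $\kappa=n$.
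\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{main}, because $\Upsilon\subset\cL(\Gb)$.

If the equality in (ii) holds, then \eqref{LPScond} and \eqref{cond} are
equivalent, since a kernel is a subspace. Otherwise, pick $G\in\cL(\Gb)$ outside
$\Upsilon\cup(-\Upsilon)$ and define the convex quadratic function $\vartheta$ by
\begin{equation}\label{quad}
 \nu\vartheta(X):=\tfrac12\dist(X-\Xb,\R G)^2-\langle\Gb,X\rangle.
\end{equation}
Then $-\nu\nabla\vartheta(\Xb)=\Gb$, the point $\Xb$ minimizes $\Theta$, and
$\Ker\nabla^2\vartheta(\Xb)=\R G$. As $\Upsilon$ is a cone containing $0$,
condition \eqref{LPScond} holds and \eqref{cond} fails. So $\Xb$ is not
tilt-stable.

For (iii), in Case 2 we have $\Upsilon=\cL(\Gb)$ by definition. In Cases 1 and 3
with $\beta_0=\emptyset$, the only restriction is $\tau\le\lambda_{\min}(C)$. It
is absent if $\beta=\beta_+$. If $\beta=\beta_1$, then $q=0$, so $\tau$ can be
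lowered without changing the matrix. Finally, for $\kappa=n$, Cases 1 and 3 give
$\|\Gb\|_*=n$ and hence $\beta=\beta_1$.
\end{proof}

The following example, which does not use Theorem \ref{main}, shows that
\eqref{LPScond} can be insufficient in both Case 1 and Case 3.

\begin{example}\label{ex}
Let $\nu=\kappa=1$, and let $E_{ij}$ denote the matrix units. Define $\vartheta$
by \eqref{quad} with $\Gb=E_{11}$ and either of the choices
\begin{itemize}
\item[(a)] $n=m=2$, \ $\Xb=0$, \ $G=E_{22}$;
\item[(b)] $n=m=3$, \ $\Xb=\Diag(1,1,0)$, \ $G=E_{32}$.
\end{itemize}
In (a), for instance,
$\Theta(X)=\|X\|-X_{11}+\frac12(X_{11}^2+X_{12}^2+X_{21}^2)$. For either choice
and any $\varepsilon\ge0$, the bound $\|X\|\ge X_{11}$ gives
\[
 \Theta(X)-\varepsilon X_{11}\ge\tfrac12(X_{11}-\Xb_{11})^2-\varepsilon X_{11}
 \ge-\varepsilon\Xb_{11}-\tfrac12\varepsilon^2.
\]
Equality holds throughout at $X=\Xb+\varepsilon E_{11}+dG$ whenever
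$|d|\le\varepsilon$, because these matrices satisfy $\|X\|=X_{11}$. So $\Xb$ is
a global minimizer of $\Theta$, and every tilt $\varepsilon E_{11}$ with
$\varepsilon>0$ has a segment of minimizers within distance $2\varepsilon$ of
$\Xb$. Hence $\Xb$ is not tilt-stable.

On the other hand, $\Xb+\Gb$ is diagonal with strictly decreasing nonnegative
entries, so every common pair $(U,V)$ consists of diagonal sign matrices. Choice
(a) falls under Case 3 with $\beta_1=\{1\}$ and $\beta_0=\{2\}$, so each
$K\in\Upsilon$ has $|K_{22}|\le|K_{11}|$. Choice (b) falls under Case 1 with
$\beta_1=\{1\}$, $\beta_0=\{2\}$ and $\gamma=\{3\}$, so each $K\in\Upsilon$ has
$K_{32}=0$. For both choices, $\Ker\nabla^2\vartheta(\Xb)=\R G$ meets $\Upsilon$
only at $0$, and \eqref{LPScond} holds. Choice (b) also shows that replacing
$\Upsilon$ by its linear span would not repair the statement.
\end{example}

\section{Conclusion}

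Under local convexity, a minimizer of \eqref{prob} is tilt-stable exactly when
the Hessian of $\vartheta$ is injective on the subspace \eqref{Ldef}, which can
be read from one singular value decomposition of $\Gb$. The proof rests on the
monotonicity of $\partial\Psi_\kappa$ and on a linear system with locally
Lipschitz coefficients. The condition of \cite{LPS} is always necessary, and it
is a valid sufficient condition precisely when $\Upsilon$ and $-\Upsilon$ cover
this subspace.

\end{document}
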